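\documentclass[a4paper,UKenglish]{lipics-v2021}

\usepackage{xspace,amsmath}

\hideLIPIcs
\nolinenumbers

\title{A Short Proof for Single-Sided Realizability of Constraint LTL over the Integers}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Single-Sided Realizability of Constraint LTL}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Constraint LTL, realizability, single-sided games}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\lav}{V^a}
\newcommand{\fbv}{V^b}
\newcommand{\sv}{\mathit{SV}}
\newcommand{\ev}{\mathit{EV}}
\newcommand{\emap}{\mathit{em}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\menu}{\mathrm{menu}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sys}{\texttt{system}\xspace}
\newcommand{\Sys}{\texttt{System}\xspace}
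\newcommand{\env}{\texttt{environment}\xspace}

\begin{document}

\maketitle

\begin{abstract}
Constraint LTL (CLTL) over $(\Int,<,=)$ is a temporal logic whose atoms
compare integer variables at nearby positions. In a realizability game, a
system and an environment assign values to their variables in turn, and the
system tries to satisfy a given formula. The game is single-sided if only
variables of the system are compared across positions, and the variables so
compared are compared only among themselves. Bhaskar and Praveen proved that
deciding the winner of these games is \textsc{2EXPTIME}-complete. We give a
short proof of their theorem that assumes only classical results about finite
alphabets.

Earlier arguments for this problem and its relatives analyse chains of
inequalities that run both forwards and backwards in time. We replace that
analysis by one estimate. If each new value is placed among the recent ones by
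even spacing in $\Rat$, then two values can come close only at the end of a
sequence of nested intervals that shrinks many times. A finite-state strategy
that prevents infinite shrinking bounds the number of shrinking steps. Its
rational values can therefore be scaled by a constant and rounded to integers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Specifications often mention quantities, such as ticket numbers or priorities,
that Boolean propositions cannot represent. Constraint LTL (CLTL) \cite{DD07}
accommodates them by replacing the propositions of linear temporal logic with
comparisons between variables over an infinite domain. A comparison may look a
fixed number of steps ahead: $x < Xy$ says that the present value of $x$ is
below the next value of $y$.

Realizability asks whether a specification can be met by a system that has to
react to an uncontrolled environment. Over finite alphabets, this amounts to
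solving a game on a finite graph \cite{BL69,PR89}. Bhaskar and Praveen
\cite{BP22} studied the question for CLTL. They showed that it is undecidable
over $(\Int,<,=)$. Their main theorem is that it becomes
\textsc{2EXPTIME}-complete for \emph{single-sided} games, in which all the
variables that may look ahead belong to the system.

The difficulty is that $\Int$ is not dense. Consider a ticket dispenser that
must fix a limit at the start, and then answer each request with a ticket
larger than the previous one and smaller than the limit. Over $\Rat$ this is
easy. Over $\Int$ it is impossible, although no single step is contradictory.
If the environment may make only a given number of requests, the system can
win, but it has to leave enough room in advance. A decidability proof must
explain when a finite amount of room suffices for every behaviour of the
environment.

\textbf{Contributions} We give a new proof of the main theorem of \cite{BP22}:
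single-sided realizability for CLTL over $(\Int,<,=)$ is
\textsc{2EXPTIME}-complete (Theorem~\ref{thm:main}). The other theorems of that
paper are not revisited. We use a game over finite alphabets in which the system
announces only the relative order of its values. She must satisfy the formula,
and she must not create a sequence of nested intervals that shrinks infinitely
often. The proof that this game has the right winner consists of three steps.
\begin{enumerate}
\item An interval of integers cannot shrink infinitely often
(Lemma~\ref{lem:integer}).
\item Suppose that $m$ variables receive rational values by even spacing. Then
every interval is the last of a nested sequence that shrinks some number $d$ of
times, and has length at least $(m+1)^{-d}$ (Lemma~\ref{lem:spacing}).
\item Under a finite-state winning strategy, $d$ is at most a constant $B$, by
the pigeonhole principle (Lemma~\ref{lem:bounded}).
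\end{enumerate}
So the system wins over $\Int$ by multiplying her rational values by $(m+1)^B$
and rounding down.

\textbf{Related works} Order types of consecutive valuations, called frames,
come from Demri and D'Souza \cite{DD07}. So does the pattern that we forbid:
the end points of our nested intervals form their pair of a rising and a falling
chain. The hard part in the branching setting has been to show that excluding
this pattern is sufficient. The proof in \cite{BP22} characterizes the strategy
trees that have an integer labelling by the boundedness of chains of
inequalities. These chains may move up and down the tree, so they are first
confined to a branch, then freed of their turns, and only then pumped. Labai,
Ortiz and \v{S}imkus \cite[Lemma~22]{LOS20} carry out a similar straightening
for a description logic with integers, and Demri and Quaas \cite{DQ23} adapt
their analysis to tree constraint automata.

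The closest argument to ours is that of Exibard, Filiot and Khalimov
\cite{EFK21} for one-sided games on register automata over $\Nat$. The overall
plan that we follow is theirs: solve an $\omega$-regular game, extract a bound
$B$ from a finite-memory strategy, and assign values online. They insert each
new value at a midpoint, or $2^B$ above the maximum, and our even spacing is a
variant of this rule. Their correctness proof for the rule needs a bound on
\emph{two-way} chains, and they relate two-way chains to one-way chains by a
Ramsey argument \cite[Section~2]{EFK21}. The same kind of $\omega$-regular
approximation is used for the different problem of register-bounded synthesis
\cite{EFK22,DFR26}.

What is new here, to our knowledge, is Lemma~\ref{lem:spacing}. It bounds
distances directly in terms of the runs of the automaton that detects the
forbidden pattern. Two-way chains never arise, so there is nothing to
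straighten, and we need neither Ramsey's theorem nor a characterization of the
symbolic words or trees that have integer models. The remaining ingredients are
known. Treating the difference of two variables as a decreasing quantity is
common in termination analysis \cite{BA11}. The counting in
Lemma~\ref{lem:bounded} is the one behind Safraless and bounded synthesis
\cite{KV05,SF07}. The capping of gaps in Proposition~\ref{prop:menus} is the
idea behind the gap functions of \cite{BP22}.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \cite{BP22}. A finite set $V$ of variables is the disjoint
union of the \emph{look-ahead} variables $\lav$ and the \emph{future-blind}
variables $\fbv$. A \emph{term} is an expression $X^i x$ with $x \in \lav$ and
$i \ge 0$. A \emph{constraint} is $p<q$ or $p=q$, where $p,q$ are two terms or
two future-blind variables. CLTL formulas are built from constraints with
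$\lnot$, $\lor$, $X$ (next) and $U$ (until).

A \emph{concrete model} is a sequence $\sigma = \sigma_0\sigma_1\cdots$ of
mappings $V \to \Int$. At position $t$, the term $X^i x$ has the value
$\sigma_{t+i}(x)$ and a future-blind variable $y$ has the value $\sigma_t(y)$.
This determines the truth of constraints, and the connectives have their usual
meaning. We write $\sigma \models \phi$ if $\phi$ holds at position $0$.

A \emph{single-sided CLTL game} is given by a formula $\phi$ and a set
$\ev \subseteq \fbv$ of variables owned by \env. The set
$\sv = V \setminus \ev$ is owned by \sys and may contain variables of both
kinds. In round $t=0,1,\ldots$, first \env chooses $\sigma_t$ on $\ev$, and then
\sys chooses $\sigma_t$ on $\sv$. A strategy for \sys determines her move from
all preceding moves. It is \emph{winning} if every model $\sigma$ that it can
produce satisfies $\phi$. The \textbf{single-sided realizability problem} asks
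whether such a strategy exists.

Throughout, $n$ is the length of $\phi$, where as usual $X^i$ stands for $i$
symbols. We discard the variables that do not occur in $\phi$, and add an unused
look-ahead variable if there is none. Let $m=|\lav|$, and let $k$ be the least
positive integer such that $i \le k$ for all terms $X^i x$ in $\phi$. Then
$1 \le m,k \le n$ and $|\fbv| \le n$.

In a \emph{Church game} over finite alphabets $\Sigma_e,\Sigma_s$, each round
consists of a letter of $\Sigma_e$ chosen by \env, followed by a letter of
$\Sigma_s$ chosen by \sys. A strategy for \sys is \emph{finite-state} if it is
computed by a Mealy machine, that is, a deterministic finite automaton that reads
one letter of $\Sigma_e$ and writes one letter of $\Sigma_s$ per transition. We
rely on the following three classical results and on no others.
\begin{description}
\item[(F1)] An LTL formula $\psi$ can be translated in exponential time into an
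equivalent nondeterministic B\"uchi automaton with $2^{O(|\psi|)}$ states
\cite{VW94}.
\item[(F2)] Suppose that the plays lost by \sys in a Church game are given by a
nondeterministic B\"uchi automaton with $N$ states. One can decide in time
$(2|\Sigma_e||\Sigma_s|)^{\poly(N)}$ whether \sys has a winning strategy, and if
she has one, she has a finite-state one. This is the B\"uchi--Landweber theorem
\cite{BL69}. The time bound comes from determinizing into a parity automaton
with $2^{O(N\log N)}$ states and $O(N)$ priorities \cite{P07} and solving the
resulting parity game \cite{Z98}.
\item[(F3)] Realizability for propositional LTL is \textsc{2EXPTIME}-hard
\cite{PR89,R92}.
\end{description}

\section{Symbolic Models}
\label{sec:symb}

This section sets up the finite alphabets. The \emph{order type} $\tp(u)$ of a
mapping $u\colon S \to \Rat$ is the total pre-order on $S$ in which $p \le q$
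iff $u(p) \le u(q)$. For a total pre-order $f$, we write $\le_f$, $<_f$ and
$\equiv_f$ for the pre-order, its strict part and its equivalence relation.

Let $T=\set{X^i x \mid x \in \lav,\ 0 \le i \le k}$. The term $X^i x$ is
\emph{old} if $i<k$, and \emph{new} if $i=k$.

\begin{definition}[Frames and symbolic models]
A \emph{frame} is a total pre-order on $T$. A pair $(f,g)$ of frames is
\emph{compatible} if, for all old terms $p,q$, we have $p \le_g q$ iff
$Xp \le_f Xq$. A \emph{symbolic model} is a sequence $f_0f_1\cdots$ of frames
such that $(f_{t-1},f_t)$ is compatible for all $t \ge 0$. Here $f_{-1}$ denotes
the frame in which all terms are equivalent.
\end{definition}

Let $\alpha=\alpha_0\alpha_1\cdots$ be a sequence of mappings $\lav \to \Rat$,
and put $\alpha_t(x)=0$ for $t<0$. Its \emph{window} at position $t \ge -1$ is
the mapping $w_t\colon T \to \Rat$ with $w_t(X^i x)=\alpha_{t-k+i}(x)$. So the
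new terms carry the values of $\alpha_t$, while
\begin{equation}
\label{eq:shift}
w_t(p)=w_{t-1}(Xp) \quad\text{for every old term } p.
\end{equation}
Hence $\tp(w_0)\,\tp(w_1)\cdots$ is a symbolic model. We say that $\alpha$
\emph{realizes} it.

For a concrete model $\sigma$, let
$\mu(\sigma)=(\tau_0,f_0)(\tau_1,f_1)\cdots$, where $\tau_t$ is the order type
of $\sigma_t$ on $\fbv$, and $f_0f_1\cdots$ is the symbolic model realized by
the restriction of $\sigma$ to $\lav$. The letter $(\tau_t,f_t)$ depends only on
$\sigma_0,\ldots,\sigma_t$.

\begin{proposition}[Symbolic satisfaction]
\label{prop:ltl}
One can construct an LTL formula $\hat\phi$ of size $O(n^2)$, whose propositions
are properties of letters $(\tau,f)$, such that for every concrete model
$\sigma$, we have $\sigma \models \phi$ iff $\mu(\sigma) \models \hat\phi$.
\end{proposition}
\begin{proof}
Replace each future-blind constraint $x<y$ by the proposition $[x <_\tau y]$,
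and each constraint $p<q$ between terms by $X^k[p <_f q]$. Treat equalities in
the same way. Truth is preserved at every position $t$, because
$\sigma_{t+i}(x)=w_{t+k}(X^i x)$.
\end{proof}

A move of \env matters only through the order types on $\fbv$ that it leaves
available to \sys.

\begin{definition}[Menus]
The \emph{menu} of a mapping $\emap\colon \ev \to \Int$ is the set
$\menu(\emap)=\set{\tp(u) \mid u\colon \fbv \to \Int \text{ extends } \emap}$.
\end{definition}

\begin{proposition}[Few menus]
\label{prop:menus}
There are at most $2^{\poly(n)}$ menus, and they can be listed in time
$2^{\poly(n)}$.
\end{proposition}
\begin{proof}
Since $\Int$ has no end points, a total pre-order $\tau$ on $\fbv$ belongs to
$\menu(\emap)$ iff it agrees with $\tp(\emap)$ on $\ev$ and, whenever
$\emap(x)<\emap(y)$ are consecutive values of $\emap$, the number of
$\tau$-classes strictly between $x$ and $y$ is less than $\emap(y)-\emap(x)$.
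That number is always less than $n$. So the menu is unchanged if we reduce every
gap larger than $n$ to $n$ and translate the least value to $0$. It therefore
suffices to apply this test to all mappings $\ev \to \set{0,\ldots,n^2}$ and to
the at most $n^n$ total pre-orders on $\fbv$.
\end{proof}

\section{Decidability of single-sided CLTL games over $(\Int,<,=)$}
\label{sec:main}

We first show how to choose integer values for a symbolic model, one position at
a time. Then we apply this to games.

\begin{definition}[Intervals and nests]
An \emph{interval} of a frame $f$ is a pair $(p,q)$ of terms with $p <_f q$. For
old terms $r,s$, there is a \emph{step}
\[
(Xr,Xs) \to_f (p,q) \qquad\text{if}\qquad r \le_f p <_f q \le_f s .
\]
The step is \emph{strict} if $r <_f p$ or $q <_f s$. A \emph{nest} in a sequence
$f_0f_1\cdots$ of frames is a finite or infinite sequence $I_h,I_{h+1},\ldots$,
starting at any position $h \ge 0$, such that each $I_t$ is an interval of $f_t$
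and $I_{t-1} \to_{f_t} I_t$ for $t>h$. Its \emph{depth} is the number of its
strict steps.
\end{definition}

The end points of an interval need not be adjacent in the frame. Given a
realization with windows $w_t$, the \emph{length} of an interval $(p,q)$ of
$f_t$ is $w_t(q)-w_t(p)$. By \eqref{eq:shift}, the interval $(Xr,Xs)$ of
$f_{t-1}$ has length $w_t(s)-w_t(r)$. So a strict step decreases the length, and
any other step preserves it.

\begin{lemma}[Integer models have nests of finite depth]
\label{lem:integer}
A symbolic model that is realized by integer mappings has no nest of infinite
depth.
\end{lemma}
\begin{proof}
The lengths along a nest are positive integers. They never increase, and they
decrease at every strict step.
\end{proof}

Over $\Rat$, every symbolic model $f_0f_1\cdots$ has a realization. We single
out the \emph{evenly spaced} one, defined by induction on $t$. The values of
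$w_t$ on old terms, which we call the \emph{old values}, are given by
\eqref{eq:shift}. By compatibility, they are ordered as $f_t$ requires. A new
term that is equivalent in $f_t$ to an old term gets the value of that term. At
most $m$ classes of $f_t$ remain, and they get values in the order prescribed by
$f_t$, as follows.
\begin{itemize}
\item The classes above the largest old value $c$ get $c+1,c+2,\ldots$.
\item The classes below the smallest old value $c$ get $c-1,c-2,\ldots$.
\item If $\ell$ classes lie between consecutive old values $c<c'$, they get the
$\ell$ points that cut $[c,c']$ into $\ell+1$ equal pieces.
\end{itemize}
Put $\alpha_t(x)=w_t(X^k x)$. Then $\tp(w_t)=f_t$, and $\alpha_t$ depends only
on $f_0,\ldots,f_t$.

\begin{lemma}[Short intervals end deep nests]
\label{lem:spacing}
Consider the evenly spaced realization of a symbolic model $f_0f_1\cdots$. For
every $t \ge 0$ and every interval $I$ of $f_t$, there is a nest ending in $I$
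at position $t$ whose depth $d$ satisfies
$\mathrm{length}(I) \ge (m+1)^{-d}$.
\end{lemma}
\begin{proof}[Proof idea]
Move the two end points of $I$ outwards to the nearest old values. This gives an
interval of the previous frame that is at most $m+1$ times as long.
\end{proof}
\begin{proof}
We use induction on $t$. Let $I=(p,q)$, $a=w_t(p)$ and $b=w_t(q)$.

If $a$ is below all old values, then the next larger value of $w_t$ is $a+1$. If
$b$ is above all old values, then the next smaller value is $b-1$. In both cases
$b-a \ge 1$, and the nest consisting of $I$ alone will do. This covers $t=0$,
where the only old value is $0$.

Otherwise, let $c_0<\cdots<c_j$ be the consecutive old values from the largest
one $c_0 \le a$ to the smallest one $c_j \ge b$. Choose old terms $r,s$ with
$w_t(r)=c_0$ and $w_t(s)=c_j$. Then $J=(Xr,Xs)$ is an interval of $f_{t-1}$ of
length $c_j-c_0$, and $J \to_{f_t} I$. By induction, $J$ ends a nest of some
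depth $d$ with $c_j-c_0 \ge (m+1)^{-d}$. Append $I$ to this nest.

If the added step is not strict, both the depth and the length are unchanged. If
it is strict, the depth becomes $d+1$, and it suffices to show that
\begin{equation}
\label{eq:ratio}
b-a \;\ge\; \frac{c_j-c_0}{m+1}.
\end{equation}
Let $0 \le i<j$. The choice of $c_0$ and $c_j$ gives $a<c_{i+1}$ and $c_i<b$. So
$[a,b] \cap [c_i,c_{i+1}]$ has two distinct end points, and both are values of
$w_t$. It therefore contains one of the at most $m+1$ equal pieces into which
the values of $w_t$ cut $[c_i,c_{i+1}]$, and has length at least
$(c_{i+1}-c_i)/(m+1)$. Summing over $i$ gives \eqref{eq:ratio}.
\end{proof}

\begin{corollary}[Rounding]
\label{cor:round}
Let $\alpha$ be the evenly spaced realization of a symbolic model whose nests
all have depth at most $B$. Then the integer mappings
$x \mapsto \lfloor (m+1)^B \alpha_t(x) \rfloor$, for $t \ge 0$, realize the same
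symbolic model.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:spacing}, distinct values in a window differ by at least
$(m+1)^{-B}$. After scaling they differ by at least $1$, so rounding down keeps
them distinct and in the same order. Equal values stay equal, and the value $0$
at negative positions stays $0$.
\end{proof}

Lemma~\ref{lem:integer} gives finite depth, whereas Corollary~\ref{cor:round}
needs bounded depth. For finite-state strategies in the following game, the two
conditions coincide.

\begin{definition}[Symbolic game]
The \emph{symbolic game} of $\phi$ is the Church game in which, in round $t$,
\env chooses a menu $M_t$, and \sys chooses a total pre-order $\tau_t$ on $\fbv$
and a frame $f_t$. \Sys wins a play if
\begin{description}
\item[(W1)] $\tau_t \in M_t$ and $(f_{t-1},f_t)$ is compatible, for all
$t \ge 0$;
\item[(W2)] $(\tau_0,f_0)(\tau_1,f_1)\cdots \models \hat\phi$; and
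\item[(W3)] $f_0f_1\cdots$ has no nest of infinite depth.
\end{description}
\end{definition}

\begin{lemma}[Finite-state strategies bound the depth]
\label{lem:bounded}
If a Mealy machine with $\kappa$ states wins the symbolic game for \sys, then
every nest in every play of the machine has depth at most $B=\kappa|T|^2$.
\end{lemma}
\begin{proof}
Suppose that a nest $I_h,I_{h+1},\ldots$ in some play has more than $B$ strict
steps. Let $z_t$ be the state of the machine after round $t$. There are at most
$B$ possible pairs $(z_t,I_t)$, so two strict steps end at positions $t<t'$ with
$(z_t,I_t)=(z_{t'},I_{t'})$. On the input
$M_0\cdots M_t\,(M_{t+1}\cdots M_{t'})^\omega$, the machine produces the frames
$f_0\cdots f_t\,(f_{t+1}\cdots f_{t'})^\omega$. They contain the nest
$I_t\,(I_{t+1}\cdots I_{t'})^\omega$, which has a strict step in every period.
This contradicts (W3).
\end{proof}

\begin{lemma}[The two games are equivalent]
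\label{lem:equiv}
\Sys has a winning strategy in the single-sided CLTL game for $\phi$ iff she has
one in the symbolic game of $\phi$.
\end{lemma}
\begin{proof}
($\Rightarrow$) For each menu $M$, fix a mapping $\emap_M$ whose menu is $M$.
When \env plays $M_0,M_1,\ldots$, \sys runs her winning CLTL strategy against
$\emap_{M_0},\emap_{M_1},\ldots$. This builds a concrete model $\sigma$ round by
round, and in round $t$ she announces the letter $(\tau_t,f_t)$ of
$\mu(\sigma)$. Condition (W1) holds by construction. Condition (W2) follows from
$\sigma \models \phi$ and Proposition~\ref{prop:ltl}, and (W3) follows from
Lemma~\ref{lem:integer}.

($\Leftarrow$) The winning condition is $\omega$-regular (an automaton is given
in Lemma~\ref{lem:automaton} below). By (F2), some Mealy machine wins the
symbolic game. Let $B$ be its bound from Lemma~\ref{lem:bounded}. When \env
plays $\emap_t$ in round $t$ of the CLTL game, \sys feeds $\menu(\emap_t)$ to
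the machine and receives $(\tau_t,f_t)$. Since every play of the machine
satisfies (W1), she can respond as follows.
\begin{itemize}
\item On her future-blind variables, she extends $\emap_t$ to a mapping
$\fbv \to \Int$ of order type $\tau_t$.
\item She computes from $f_0,\ldots,f_t$ the mapping $\alpha_t$ of the evenly
spaced realization, and gives each $x \in \lav$ the value
$\lfloor (m+1)^B\alpha_t(x) \rfloor$.
\end{itemize}
Let $\sigma$ be any resulting concrete model. By Lemma~\ref{lem:bounded} and
Corollary~\ref{cor:round}, $\mu(\sigma)=(\tau_0,f_0)(\tau_1,f_1)\cdots$. Now
(W2) and Proposition~\ref{prop:ltl} give $\sigma \models \phi$.
\end{proof}

\begin{lemma}[Automaton for the losing plays]
\label{lem:automaton}
A nondeterministic B\"uchi automaton accepting the plays that \sys loses in the
symbolic game can be constructed in time $2^{\poly(n)}$.
\end{lemma}
\begin{proof}
There are at most $|T|^{|T|}$ frames, and $|T| \le n(n+1)$. With
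Proposition~\ref{prop:menus}, this shows that both alphabets can be listed in
time $2^{\poly(n)}$. We take the union of three automata, one for the failure of
each condition. For (W1), the automaton remembers the previous frame and enters
an accepting sink at a violation. For (W2), we apply (F1) to $\lnot\hat\phi$.
For (W3), the automaton waits, guesses an interval of the frame that it is
reading, and from then on follows a step $\to_f$ on each frame $f$. Apart from
the waiting state, a state consists of a pair of terms and a bit that records
whether the last step was strict. It is accepting if this bit is set.
\end{proof}

\begin{theorem}[Bhaskar and Praveen \cite{BP22}]
\label{thm:main}
Deciding whether \sys has a winning strategy in a single-sided CLTL game over
$(\Int,<,=)$ is \textsc{2EXPTIME}-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:equiv}, it suffices to solve the symbolic game. By
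Lemma~\ref{lem:automaton} and (F2), this takes time $2^{2^{\poly(n)}}$.

For hardness, take an instance of LTL realizability. Replace each proposition
$P$ by the constraint $x_P=y_P$, where $x_P,y_P$ are fresh future-blind
variables of the player who owns $P$. The resulting game is single-sided. Each
player can set the truth values of their own constraints freely, and only these
truth values affect the outcome. So winning strategies translate in both
directions, and (F3) applies.
\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}

The essential use of single-sidedness is in the second half of
Lemma~\ref{lem:equiv}. Since \sys owns every look-ahead variable, she can space
all of their values evenly. An opponent who owned one of them could place it
right next to an old value, and inequality \eqref{eq:ratio} would fail.

The proof also describes a winning strategy whenever there is one, in the style
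of the data-assignment function of \cite{EFK21}. Its memory consists of the
state of a Mealy machine and the last $k$ rational mappings $\alpha_t$. The
bound $B$ that we obtain is doubly exponential in $n$, so this strategy may use
integers with doubly exponentially many digits already in the first round. We
have not tried to optimize this, and we leave open which fragments of CLTL admit
substantially smaller values.

\end{document}
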